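# Asymptotic Minimax Discrimination Power Beyond Fisher's Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $c+1$ classes, Fisher's linear discriminant analysis (FLDA) returns $c$ dimensions. When the dimensionality $D$ and the training sample size $N$ are proportional, these dimensions miss a fixed part of the population discrimination power. This paper asks how much of that part can be recovered by keeping $m>c$ dimensions, and which dimensions should be kept. For homoscedastic Gaussian classes with an arbitrary unknown covariance, we determine the exact limit of the minimax loss over all linear dimension reduction methods, as $D/N\to\gamma\in(0,1)$ and $m/N\to\beta\in[0,\gamma)$. The limit is attained by combining Fisher directions of nested feature sets with a nonuniform random selection of Gram–Schmidt residuals. For well separated classes, the lost fraction falls from $D/N$ to $(D-m)/(N+m)$. For two classes, we give an explicit formula, which also determines the minimax Bayes error in the reduced space.

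## I. Introduction

FLDA reduces dimension by maximizing the between-class scatter relative to the within-class scatter. Bian and Tao [1] assess a learned projection $\widehat W$ by its *generalization discrimination power*
$$\Delta(\Sigma,S|\widehat W)=\operatorname{Tr}\big((\widehat W^T\Sigma\widehat W)^{-1}\widehat W^TS\widehat W\big),$$
where $\Sigma$ is the population covariance and $S$ is the population between-class scatter matrix. This quantity measures the class separation that remains available to any later stage of a system. They bound it for FLDA, independently of $\Sigma$, and find that well separated classes lose a fraction of about $D/N$.

At the population level, $c$ dimensions carry all the power. With a finite sample they do not, and the criterion remains meaningful for a wider projection. Two questions therefore arise:

1. How much power can $m>c$ dimensions guarantee when nothing is known about $\Sigma$?
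2. How should the additional dimensions be chosen? FLDA gives no guidance, since all its remaining eigenvalues are zero.

### A. The Contribution of this Paper

We answer both questions for every fixed number of classes. The minimax loss converges to the value of a game between functions of one variable, and an explicit method attains this value.

One might expect the loss to decrease linearly, from that of FLDA at $m=c$ to zero at $m=D$. The optimum is strictly better. For well separated classes, the lost fraction is
$$\frac{D-m}{N+m}.$$
Thus each retained dimension is worth one feature fewer *and* one training example more. In contrast, $o(D)$ additional dimensions recover nothing in the worst case.

The optimal method has an unexpected form. Although the problem is invariant under every change of basis, the method fixes an arbitrary order of the features and treats early and late features differently.

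### B. Tools

We use Gaussian integration by parts and the Gaussian Poincaré inequality, in the manner of [2], together with two standard results.

**Proposition 1** (Hunt–Stein; see [3], [4]). *Let a solvable Lie group act freely and properly on a sample space, and continuously on a compact metric action space. Suppose that it leaves invariant a model dominated by Lebesgue measure, and a bounded loss that is continuous in the action. Then for every randomized rule there is an equivariant randomized rule whose maximal risk is no larger.*

**Proposition 2** ([5]). *The smallest singular value of a $D\times n$ standard Gaussian matrix, $D\le n$, is below $\sqrt n-\sqrt D-x$ with probability at most $e^{-x^2/2}$.*

### C. Notations

$\Pi_V$ is the orthogonal projection onto a subspace $V$. We identify a subspace with a basis matrix, taken orthonormal in the case of $V$. For a matrix $z$, $z_a$ is its $a$-th column and $z_{i\cdot}$ is its $i$-th row. The matrices $z_{\le i}$ and $z_{<i}$ are obtained by setting the other rows to zero. Matrix error terms refer to the operator norm. Integrals without limits are over $[0,\gamma]$. We put
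$$t_i=\gamma i/D,\qquad K=\lceil\sqrt N\rceil,\qquad \kappa=\gamma-\beta,\qquad \omega(t)=1+\gamma-2t,\qquad \omega_u(t)=\omega(\max\{t,u\}).$$

## II. Main Result

### A. Minimax Generalization Discrimination Power

The classes are $\mathcal N(\mu_j,\Sigma)$, $j=1,\dots,c+1$, each with $N/(c+1)$ training examples. Let $\bar\mu$ be the average of the class means, and let $S=\frac1{c+1}\sum_j(\mu_j-\bar\mu)(\mu_j-\bar\mu)^T$.

Fix $\lambda_1,\dots,\lambda_c>0$. Let $\mathcal P$ contain all problems with $\Sigma\succ0$ for which these numbers are the nonzero eigenvalues of $\Sigma^{-1}S$. A *method* is a possibly randomized map from the training data to a subspace $\widehat W$ of dimension at most $m$, where $m\ge c$. Its loss is
$$\ell(\widehat W)=\sum_{a=1}^c\lambda_a-\Delta(\Sigma,S|\widehat W).$$

Define two sets of measurable functions on $[0,\gamma]$,
$$\mathcal A=\Big\{w:\ 0\le w\le\frac1{1+\beta},\ \int\omega w=\kappa\Big\},\qquad \mathcal F_\lambda=\Big\{f:\ 0\le f\le1,\ \int\frac f{1-f}\le\lambda\Big\},$$
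and put
$$\mathcal L(w)=\sum_{a=1}^c(1+\lambda_a)\max_{f\in\mathcal F_{\lambda_a}}\int wf,\qquad \mathcal L^*=\min_{w\in\mathcal A}\mathcal L(w).$$

**Theorem 1.** *As $D/N\to\gamma\in(0,1)$ and $m/N\to\beta\in[0,\gamma)$,*
$$\inf_{\widehat W}\ \sup_{\mathcal P}\ \mathbb E\,\ell(\widehat W)\longrightarrow\mathcal L^*.$$
*Moreover,*
$$\frac{\gamma-\beta}{1+\beta}\sum_a\frac{\lambda_a(1+\lambda_a)}{\lambda_a+\gamma}\ \le\ \mathcal L^*\ \le\ \frac{\gamma-\beta}{1+\beta}\sum_a\frac{\lambda_a(1+\lambda_a)}{\lambda_a+\gamma-\beta}.\tag{1}$$
*For $\beta=0$, the value is $\mathcal L_0=\gamma\sum_a\lambda_a(1+\lambda_a)/(\lambda_a+\gamma)$, and FLDA attains it. For $\beta>0$, we have $\mathcal L^*<(1-\beta/\gamma)\mathcal L_0$.*

By (1), the lost fraction $\mathcal L^*/\sum_a\lambda_a$ tends to $(\gamma-\beta)/(1+\beta)$ as the $\lambda_a$ grow.

### B. An Optimal Method

Let $\beta>0$. Call $w\in\mathcal A$ a *profile* if it is continuous, positive and nonincreasing. For a profile, put
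$$h(t)=\int_0^tw,\qquad \sigma(t)=1+\beta-2\int_0^t(1-h),\qquad b=\frac{\sigma w}{(1-h)^2}.\tag{2}$$
Lemma 5 shows that $0<b\le1$ and $\int b=\kappa$, and that the minimizer of $\mathcal L$ is a profile.

Let $E$ be a $(c+1)\times c$ matrix with orthonormal columns orthogonal to the all-ones vector. Put $M=(c+1)^{-1/2}[\mu_1,\dots,\mu_{c+1}]E$, so that $S=MM^T$. Define $\widehat M$ in the same way from the sample means. Let $\widehat\Sigma=\widehat L\widehat L^T$ be the Cholesky factorization of the pooled sample covariance, normalized by $N$, and put
$$z=\widehat L^{-1}\widehat M.$$

The method $\widehat W_w$ has three steps.

1. Split $\{1,\dots,D\}$ into consecutive blocks $J$ of length between $K$ and $2K$. Independently of each other and of the data, draw uniformly distributed subspaces $V_J\subset\mathbb R^J$ of dimension $k_J$. Let $V_0=\bigoplus_JV_J$.
2. For $r=1,\dots,K$, let $i_r$ be the first index with $\|z_{\le i_r}\|_F^2\ge r\|z\|_F^2/K$.
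3. Put $V=\{v\in V_0:z_{\le i_r}^Tv=0\text{ for all }r\}$, and return $\widehat W_w=\widehat L^{-T}V^\perp$.

In step 1, take $k_J=\lceil|J|(b_J+\epsilon_N(1-b_J))\rceil$, where $b_J=b(t_{\min J})$. Since $\int(1-b)=\beta>0$, we can let $\epsilon_N\to0$ slowly enough that $\sum_Jk_J\ge D-m+cK$. Hence the output has dimension at most $m$.

The $i$-th coordinate of $\widehat L^{-1}x$ is the standardized residual of feature $i$ on its predecessors. The method keeps a fraction $1-b(t)$ of the residual directions near position $t$. It also keeps the columns of $\widehat L^{-T}z_{\le i_r}$, which span the FLDA directions of the first $i_r$ features.

**Theorem 2.** *For every profile $w$ and every $\epsilon>0$,*
$$\sup_{\mathcal P}\mathbb E\,\ell(\widehat W_w)\to\mathcal L(w),\qquad \sup_{\mathcal P}\Pr\{\ell(\widehat W_w)>\mathcal L(w)+\epsilon\}\to0.$$

The optimal profile depends on the $\lambda_a$. Since Theorem 2 covers every profile, it also gives the exact cost of misspecifying them.

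### C. Binary Classification

Let $c=1$ and $\lambda=\lambda_1$. The Bayes error in the reduced space is $P(\widehat W)=\Phi\big(-\Delta(\Sigma,S|\widehat W)^{1/2}\big)$, where $\Phi$ is the standard Gaussian distribution function. For $u\in[0,\gamma]$, let $\nu(u)$ be the unique root in $(0,1/\omega(u))$ of
$$\frac u{1-\nu\omega(u)}+\frac1{2\nu}\log\frac{1-\nu(1-\gamma)}{1-\nu\omega(u)}=\lambda+\gamma.\tag{3}$$

**Corollary 1.** *For two classes,*
$$\mathcal L^*=(1+\lambda)\max_{0\le u\le\gamma}\nu(u)\Big(\gamma-\beta-\frac{u^2}{1+\beta}\Big),\tag{4}$$
*and $\inf_{\widehat W}\sup_{\mathcal P}\mathbb E\,P(\widehat W)\to\Phi(-\sqrt{\lambda-\mathcal L^*})$. There is a threshold $\beta_*\in(0,\gamma)$ such that $\mathcal L^*=(1+\lambda)\nu(0)(\gamma-\beta)$ if and only if $\beta\ge\beta_*$.*

Above the threshold, every further dimension recovers the same amount of power.

### D. Related Work

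The exact high-dimensional limit of binary FLDA goes back to Deev and Raudys; see [6], [7]. Regularized discriminants are analyzed in [7], [8]. These results concern a single direction.

Several methods extract more than $c$ directions. They include orthogonal discriminant vectors [9], their multiclass extension [10], and FLDA augmented by principal components of its residuals [11]. The closest theory is that of Vogelstein et al. [12]. They compare particular projections of arbitrary dimension by Chernoff information, which equals $\Delta/2$ in the binary case here. None of these works determines the best possible performance. Theorem 1 bounds all such methods.

Uzan and Weinberger [13] study a minimax game for linear representations and show that randomization helps. Their representation is chosen from prior knowledge about the task, whereas the loss here arises from estimation.

The use of the triangular group in an affinely invariant problem is due to Stein; see [14]. Nonuniform priors along the resulting order of coordinates appear in the testing work of Giri and Kiefer [15]. We borrow both ideas.

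## III. Proof of Main Result

All limits below hold along arbitrary sequences of problems and methods, and are therefore uniform. The lemmas are proved in Section V.

### A. On $\ell(\widehat W)$

Write $\Sigma=LL^T$ for the Cholesky factorization, and put $\Theta=L^{-1}M$ and $T=L^{-1}\widehat L$. By Bartlett's decomposition [16], $T$ is lower triangular with independent entries
$$T_{il}\sim\mathcal N(0,1/N)\quad(l<i),\qquad NT_{ii}^2\sim\chi^2_{N-c-i}.$$
Moreover $Tz=\Theta+g$, where $g$ is independent of $T$ and has i.i.d. $\mathcal N(0,1/N)$ entries. The eigenvalues of $\Theta^T\Theta$ are the $\lambda_a$.

**Lemma 1.** *In the minimax problem, it suffices to consider $\widehat W=\widehat L^{-T}V^\perp$, where $V$ depends only on $z$ and on independent randomization. For such a method, $\ell(\widehat W)=\|\Pi_{TV}\Theta\|_F^2$.*

**Lemma 2.** *If $\|\Theta\|_F$ is bounded, then*
$$\max_i\big\|(1-t_i)(I+z_{\le i}^Tz_{\le i})-I-\Theta_{\le i}^T\Theta_{\le i}\big\|=o_P(1).$$
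*In particular, $\|z\|_F=O_P(1)$.*

### B. Properties of $\Pi_{TV}$

We first treat a fixed subspace $V$. Let $\tau=\operatorname{diag}(\sqrt{1-t_i})$ and $T_0=\tau+G$, where $G$ is strictly lower triangular with i.i.d. $\mathcal N(0,1/N)$ entries below the diagonal.

**Lemma 3.** *To each subspace $V$ one can attach numbers $0=h_1\le\dots\le h_D$ and $\sigma_1,\dots,\sigma_D$ with the following properties. Uniformly in $V$, the numbers $1-h_i$ and $\sigma_i$ lie between two positive constants and have increments $O(1/N)$. Write $\boldsymbol\sigma=\operatorname{diag}(\sigma_i)$, and put*
$$B=\Pi_{\boldsymbol\sigma^{1/2}V},\qquad Y=\operatorname{diag}\Big(\frac{\sqrt{1-t_i}\,(1-h_i)}{\sqrt{\sigma_i}}\Big),\qquad w_i=\frac{B_{ii}(1-h_i)^2}{\sigma_i}.$$

*(a) We have $h_{i+1}-h_i=w_i/N+O(N^{-3/2})$. Uniformly in $V$ and in bounded deterministic $\theta$,*
$$\|\Pi_{T_0V}\theta\|^2=\sum_ih_i\theta_i^2+\|BY\theta\|^2+o_P(1).$$

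*(b) Suppose that $\dim V/N\to\kappa$, and regard $h_i,\sigma_i,B_{ii}$ as step functions of $t_i$. Every subsequence has a further subsequence on which $h_i,\sigma_i$ converge uniformly to Lipschitz functions $h,\sigma$, and $B_{ii}$ converges weakly to some $b$. The limits satisfy*
$$h'=b(1-h)^2/\sigma,\qquad \sigma'=-2(1-h),\qquad h(0)=0,\qquad \sigma(0)=1+\beta,\tag{5}$$
*and*
$$\int\omega_u\,dh\ge\kappa-\frac{u^2}{1+\beta}\qquad(0\le u\le\gamma).\tag{6}$$

Inequality (6) is the obstruction that no subspace can avoid.

A learned subspace is dependent on $T$, through $z$. We remove this dependence at the cost of $o(N)$ dimensions. Call $V$ *blind* if
$$\|z_{\le i}^Tv\|\le K^{-1/2}\|z\|_F\|v\|\qquad\text{for all }i\text{ and all }v\in V.$$

**Lemma 4.** *Every subspace orthogonal to the columns of $z_{\le i_1},\dots,z_{\le i_K}$ is blind. Let $V$ be blind and determined by $z$ and independent randomization. Let $\Theta$ be independent of $(T,g)$ and of that randomization, with $\|\Theta\|_F=O_P(1)$. Then, with $h_i,B,Y$ attached to $V$,*
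$$\|\Pi_{TV}\Theta\|_F^2=\sum_a\Big(\sum_ih_i\Theta_{ia}^2+\|BY\Theta_a\|^2\Big)+o_P(1).$$

### C. Properties of the Limiting Game

**Lemma 5.** *(a) For nonzero $w\in\mathcal A$, the unique maximizer of $\int wf$ over $\mathcal F_\lambda$ is $f=(1-\sqrt{\eta/w})_+$, where $\eta>0$ is determined by $\int f/(1-f)=\lambda$.*

*(b) The function $\mathcal L$ has a minimizer. For each minimizer $w$, with maximizers $f_1,\dots,f_c$, there are $u\in[0,\gamma]$ and $\nu>0$ such that*
$$\sum_a(1+\lambda_a)f_a=\nu\omega_u,\qquad \mathcal L^*=\nu\Big(\kappa-\frac{u^2}{1+\beta}\Big).$$
*Up to a null set, $w$ is a profile, equals $1/(1+\beta)$ on $[0,u)$, and decreases strictly on $[u,\gamma]$.*

*(c) For every profile, the functions in (2) satisfy $h<1$, $\sigma>0$, $0<b\le1$ and $\int b=\kappa$.*

**Lemma 6.** *Let $f_1,\dots,f_c$ be continuous and nonincreasing, with values in $[0,1)$ and $\int f_a/(1-f_a)=\lambda_a$. There are priors on $\mathcal P$ under which every method as in Lemma 1 with blind $V$ satisfies*
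$$\ell(\widehat W)\ge\frac1N\sum_iw_i\sum_a(1+\lambda_a)f_a(t_i)-o_P(1).$$

**Lemma 7.** *Let $w$ be a profile. For the subspace $V$ of $\widehat W_w$, the numbers $h_i,\sigma_i$ converge to the functions in (2), uniformly in $i$ and in the realization of $V$. Moreover, $\ell(\widehat W_w)\le\mathcal L(w)+o_P(1)$.*

### D. Proof of Theorems 1 and 2

Lemma 7 gives the upper bounds in Theorem 2, since the loss is bounded. For the lower bound, apply Lemma 6 to the maximizers associated with $w$. By Lemmas 3(a) and 7, the step function $w_i$ converges weakly to $w$, so the resulting bound converges to $\mathcal L(w)$. This proves Theorem 2.

For the lower bound in Theorem 1, take a method as in Lemma 1, with $\dim V=D-m$. Intersect $V$ with the orthogonal complement of the columns of all $z_{\le i_r}$. This makes $V$ blind, cannot increase the loss, and preserves $\dim V/N\to\kappa$.

Apply Lemma 6 with the functions of Lemma 5(b). It gives
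$$\ell(\widehat W)\ge\frac\nu N\sum_iw_i\,\omega_u(t_i)-o_P(1).$$
By Lemma 3(b), the sum on the right has lower limit at least $\nu(\kappa-u^2/(1+\beta))=\mathcal L^*$ along *every* sequence of such subspaces. The minimax loss is therefore at least $\mathcal L^*-o(1)$.

For $\beta>0$, Theorem 2 gives the matching upper bound. For $\beta=0$, we have $\mathcal A=\{1\}$ and $\mathcal L^*=\mathcal L_0$. Rotate the contrasts so that $\|\Theta_a\|^2=\lambda_a$. In whitened coordinates, the FLDA subspace contains $x_a=(TT^T)^{-1}(\Theta_a+g_a)$.

For a unit vector $x$ independent of $T$, orthogonal invariance and [1, Lemma 5] give
$$x^T(TT^T)^{-1}x\to(1-\gamma)^{-1},\qquad x^T(TT^T)^{-2}x\to(1-\gamma)^{-3}$$
in probability. Polarization yields
$$\frac{(\Theta_a^Tx_a)^2}{\|x_a\|^2}\to\frac{(1-\gamma)\lambda_a^2}{\lambda_a+\gamma}.$$
Summing over $a$ shows that FLDA loses at most $\mathcal L_0+o_P(1)$.

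To prove (1), note that $w_0=(1+\beta)^{-1}\mathbf 1_{[0,\kappa]}$ belongs to $\mathcal A$. It minimizes $\int w$ there, because $\omega$ is decreasing. The choice $f_a\equiv\lambda_a/(\lambda_a+\gamma)$ gives the lower bound. Evaluating $\mathcal L(w_0)$ by Lemma 5(a) gives the upper bound.

Finally, the constant function $\kappa/\gamma$ belongs to $\mathcal A$ and has value $(1-\beta/\gamma)\mathcal L_0$. For $\beta>0$ it is smaller than $1/(1+\beta)$, so Lemma 5(b) shows that it is not a minimizer. ∎

## IV. Numerical Illustration

The table gives the limiting fraction of power retained for two classes when $m=D/2$. Its entries are evaluations of the formulas above, not simulations.

| $\gamma$ | $\lambda$ | FLDA | Linear interpolation | Minimax |
|---|---|---|---|---|
| 0.5 | 1 | 0.33 | 0.67 | 0.70 |
| 0.5 | 4 | 0.44 | 0.72 | 0.77 |
| 0.5 | $\infty$ | 0.50 | 0.75 | 0.80 |
| 0.9 | $\infty$ | 0.10 | 0.55 | 0.69 |

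## V. Proofs of Lemmas and Corollary

### A. Proof of Lemma 1

Enlarging $\widehat W$ cannot increase its loss, so we may take its dimension to be $m$. The grand sample mean $\bar x$, together with $\widehat M$ and $\widehat L$, is sufficient.

Consider the maps $x\mapsto Qx+v$, where $Q$ is lower triangular with positive diagonal. They form a solvable group, which acts on the Grassmannian by $W\mapsto Q^{-T}W$ and preserves both $\mathcal P$ and the loss. The group acts simply transitively on $(\bar x,\widehat L)$ and leaves $z$ fixed. Proposition 1 therefore gives the stated form of $\widehat W$.

Finally, $\Delta=\|\Pi_{L^T\widehat W}\Theta\|_F^2$, and $L^T\widehat W=T^{-T}V^\perp=(TV)^\perp$. ∎

### B. Proof of Lemma 2

Fix a unit vector $x\in\mathbb R^c$. The quantity $\|z_{\le i}x\|^2$ is the Hotelling form of the first $i$ coordinates. By [16], it is distributed as
$$N\|(\Theta+g)_{\le i}x\|^2\big/\chi^2_{N-c-i}.$$
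Gaussian and chi-square tail bounds, with a union bound over $i$, show that it equals $(\|\Theta_{\le i}x\|^2+t_i)/(1-t_i)+o_P(1)$ uniformly in $i$. Polarization completes the proof. ∎

### C. Proof of Lemma 3

**i) Regularization.** Put
$$Z=V(V^TT_0^TT_0V+N^{-1}I)^{-1}V^T,\qquad A=T_0Z,\qquad P=T_0ZT_0^T,\qquad R=I-P.$$
Then $\|Z\|\le N$, $\|A\|^2\le\|Z\|$ and $0\preceq P\preceq I$.

The matrix $T_0$ is obtained from a Bartlett factor by replacing its diagonal with $\tau$. By Proposition 2 and chi-square tail bounds, its smallest singular value exceeds $(1-\sqrt\gamma)/2$ outside an event of exponentially small probability. Thus every fixed moment of $\|Z\|$ is bounded. Off that event, $P=\Pi_{T_0V}+O(1/N)$.

Differentiation gives
$$dZ=-Z\,dG^TA-A^TdG\,Z,\qquad dA=R\,dG\,Z-A\,dG^TA,\qquad dP=R\,dG\,A^T+A\,dG^TR.$$
Let $\mathbf e$ and $\mathbf r$ be the diagonal matrices with entries
$$e_i=\frac1N\sum_{l<i}Z_{ll},\qquad r_i=\frac1N\sum_{l>i}R_{ll}.$$
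Their gradients in $G$ have squared norm at most $4DN^{-2}(1+\|Z\|)^3$. By the Poincaré inequality, each $e_i$ and $r_i$ has variance $O(N^{-2})$. Using bars for expectations, we obtain
$$\mathbb E\|\mathbf e-\bar{\mathbf e}\|^2+\mathbb E\|\mathbf r-\bar{\mathbf r}\|^2=O(1/N).\tag{7}$$
Similarly, $\operatorname{Var}(\theta^TP\theta)=O(1/N)$.

**ii) Integration by parts.** Let $A_<$ be the strictly lower triangular part of $A$. Gaussian integration by parts gives
$$\begin{aligned}
\mathbb E[GZ]&=-\mathbb E[\mathbf eA]-N^{-1}\mathbb E[A_<Z],\\
\mathbb E[GA^T]&=\mathbb E[\mathbf eR]-N^{-1}\mathbb E[A_<A^T],\\
\mathbb E[G^TA]&=\mathbb E[\mathbf rZ]-N^{-1}\mathbb E[A_<^TA].
\end{aligned}$$
Since $\|A_<\|\le\sqrt D\|A\|$, the last term in each line is $O(N^{-1/2})$. By (7), replacing $\mathbf e,\mathbf r$ by their means also costs $O(N^{-1/2})$.

Define
$$h_i=\frac{\bar e_i}{1+\bar e_i},\qquad H=\operatorname{diag}(h_i),\qquad \sigma_i=(1-t_i)(1-h_i)+\bar r_i.$$
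These numbers have the stated bounds and increments. Up to errors $O(N^{-1/2})$, the three identities become
$$\bar A=(I-H)\tau\bar Z,\qquad \bar P=H+(I-H)\tau\bar Z\tau(I-H),\qquad \mathbb E[T_0^TT_0Z]=\boldsymbol\sigma\bar Z.$$

The definition of $Z$ gives $V^TT_0^TT_0Z=V^T-N^{-1}V^TZ$. Hence $V^T\boldsymbol\sigma\bar Z=V^T+O(N^{-1/2})$. Since $\bar Z=\Pi_V\bar Z\Pi_V$, it follows that
$$\bar Z=\boldsymbol\sigma^{-1/2}B\boldsymbol\sigma^{-1/2}+O(N^{-1/2}),\qquad \bar P=H+YBY+O(N^{-1/2}).$$
Also $h_{i+1}-h_i=N^{-1}\bar Z_{ii}(1-h_i)(1-h_{i+1})$. Together with the variance bound, this proves (a).

**iii) The limit.** The subsequences exist by the Arzelà–Ascoli theorem and weak compactness. Part (a) gives the first equation in (5). Since $\bar P_{ii}=h_i+(1-t_i)w_i+o(1)$, the definition of $\sigma_i$ gives
$$\sigma(t)=(1-t)(1-h(t))+\int_t^\gamma\big[1-h(s)-(1-s)h'(s)\big]ds.$$
Thus $\sigma'=-2(1-h)$. From $N^{-1}\operatorname{Tr}\bar P\to\kappa$ we get
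$$\kappa=\int\big[h+(1-t)h'\big]=\int\omega\,dh,$$
and hence $\sigma(0)=1+\gamma-\kappa=1+\beta$.

Because $B$ is a projection, $b\le1$. Therefore
$$(\sqrt\sigma)''=\sigma^{-3/2}(1-h)^2(b-1)\le0$$
almost everywhere, so $\sqrt\sigma$ lies below its tangent at zero. Squaring that inequality gives
$$1+\beta-2u+2\int_0^uh=\sigma(u)\le1+\beta-2u+\frac{u^2}{1+\beta}.$$
Finally, $\int\omega_u\,dh=\kappa-2\int_0^uh$, which proves (6). ∎

### D. Proof of Lemma 4

Given $i$, take $r=\lfloor K\|z_{\le i}\|_F^2/\|z\|_F^2\rfloor$, with the convention $i_0=0$. Then $i_r\le i$ and $\|z_{\le i}-z_{\le i_r}\|_F^2\le\|z\|_F^2/K$. This proves the first claim.

Now condition on $\Theta$, $z$, the diagonal of $T$, and the randomization. This fixes $V$. Let $x_i$ be the $i$-th row of the strictly lower triangular part of $T$, and let $\zeta_i=z_{<i}^Tz_{<i}$. Since $g=Tz-\Theta$, the conditional density of these rows is proportional to
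$$\prod_i\exp\Big(-\frac N2\|x_i\|^2-\frac N2\|x_iz_{<i}+T_{ii}z_{i\cdot}-\Theta_{i\cdot}\|^2\Big).$$
The rows are thus independent and Gaussian. Take $G$ as in Lemma 3 and a copy $g'$ of $g$, independent of each other and of the conditioning variables. Comparing means and covariances shows that we may represent the rows as
$$x_i=G_{i\cdot}+\chi_iz_{<i}^T,\qquad \chi_i=\big(\Theta_{i\cdot}-T_{ii}z_{i\cdot}+g'_{i\cdot}-G_{i\cdot}z_{<i}\big)(I+\zeta_i)^{-1}.$$

The conditional mean of $\sum_i\|\chi_i\|^2$ is at most $\sum_i\|\Theta_{i\cdot}-T_{ii}z_{i\cdot}\|^2+cD/N$, which is $O_P(1)$ by Lemma 2. For every unit vector $v\in V$, blindness gives
$$\|(T-T_0)v\|\le\max_i|T_{ii}-\tau_{ii}|+K^{-1/2}\|z\|_F\Big(\sum_i\|\chi_i\|^2\Big)^{1/2}=o_P(1).$$
Since $\|T_0^{-1}\|=O_P(1)$, we obtain $\Pi_{TV}=\Pi_{T_0V}+o_P(1)$. The matrix $G$ is independent of $(V,\Theta)$, so Lemma 3(a) applies conditionally. ∎

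### E. Proof of Lemma 5

(a) A unique $\eta$ satisfies $\int(\sqrt{w/\eta}-1)_+=\lambda$. The stated $f$ is the unique pointwise maximizer of $wf-\eta f/(1-f)$, which proves the claim.

(b) The sets $\mathcal A$ and $\prod_a\mathcal F_{\lambda_a}$ are nonempty, convex and weakly compact in $L^2$, and the payoff is bilinear. By the minimax theorem [17], a saddle point exists, and every minimizer $w$ belongs to one. Part (a) gives
$$F:=\sum_a(1+\lambda_a)f_a=\Psi(w),\qquad \Psi(y)=\sum_a(1+\lambda_a)\big(1-\sqrt{\eta_a/y}\big)_+.$$
The function $\Psi$ is continuous, vanishes near zero, and is strictly increasing where it is positive.

The function $w$ minimizes $\int wF$ over $\mathcal A$. By the Neyman–Pearson lemma, there is $\nu\ge0$ such that, almost everywhere, $w=1/(1+\beta)$ where $F<\nu\omega$ and $w=0$ where $F>\nu\omega$. The latter set is null, because $\Psi(0)=0$. Since $F$ is not identically zero, $\nu>0$ and
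$$F=\min\Big\{\Psi\Big(\frac1{1+\beta}\Big),\ \nu\omega\Big\}>0.$$
Thus $F=\nu\omega_u$ for some $u\in[0,\gamma]$, after decreasing $\nu$ if $F$ is constant. The properties of $w=\Psi^{-1}(F)$ follow. Finally,
$$\mathcal L^*=\nu\int\omega_uw=\nu\Big(\kappa-2\int_0^u(u-t)w\,dt\Big)=\nu\Big(\kappa-\frac{u^2}{1+\beta}\Big).$$

(c) We have $h\le\gamma/(1+\beta)<1$. Integrating $\int\omega w=\kappa$ by parts gives $\sigma(\gamma)=(1-\gamma)(1-h(\gamma))>0$. Since $\sigma$ decreases, it is positive throughout.

The function $(1-h)^2-\sigma w$ is nonnegative at zero and has differential $-\sigma\,dw\ge0$. Hence $b\le1$. Integrating $(\sigma/(1-h))'=b-2$ gives $\int b=\kappa$. ∎

### F. Proof of Lemma 6

**i) Auxiliary functions.** For one pair $(f,\lambda)=(f_a,\lambda_a)$, define
$$q(t)=1-\gamma+\int_t^\gamma\frac{ds}{1-f(s)},\qquad \psi=\frac{(1+\lambda)(1-t)}q,\qquad p=\psi',\qquad \varphi=1-\frac{q(1-f)}{1-t}.$$
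Since $f$ is nonincreasing, $q\le(1-t)/(1-f)$, so $0\le\varphi<1$. Direct calculation gives $\psi(0)=1$, $\psi(\gamma)=1+\lambda$, and
$$(1-t)p(1-\varphi)=\psi\varphi,\qquad 1+\lambda-\psi+\psi\varphi=(1+\lambda)f.\tag{8}$$
In particular, $p$ is continuous and nonnegative, with $\int p=\lambda$.

**ii) A Gaussian prior.** Let $\Theta_{ia}\sim\mathcal N(0,p_{ia}/N)$ independently. Here $p_{ia}$ is proportional to $p_a(t_i)$ and normalized by $N^{-1}\sum_ip_{ia}=\lambda_a$. Kolmogorov's inequality and Lemma 2 give, uniformly in $i$,
$$\Theta_{\le i}^T\Theta_{\le i}=\operatorname{diag}_a(\psi_a(t_i)-1)+o_P(1),\qquad I+\zeta_i=\frac{\operatorname{diag}_a(\psi_a(t_i))}{1-t_i}+o_P(1).\tag{9}$$
Summation by parts and Lemma 3(a) therefore yield
$$\sum_ih_i\Theta_{ia}^2=\frac1N\sum_iw_i\big(1+\lambda_a-\psi_a(t_i)\big)+o_P(1).\tag{10}$$

Given $\Theta$, the diagonal of $T$, and the earlier rows of $z$, we have $T_{ii}z_{i\cdot}\sim\mathcal N(\Theta_{i\cdot},(I+\zeta_i)/N)$. The likelihood thus factorizes over the rows of $\Theta$. Conditional on $z$, the diagonal of $T$, and the randomization, these rows are independent Gaussians with covariances
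$$N^{-1}\big[\mathbf p_i-\mathbf p_i(\mathbf p_i+I+\zeta_i)^{-1}\mathbf p_i\big],\qquad \mathbf p_i=\operatorname{diag}_a(p_{ia}).$$
By (8) and (9), the conditional variance of $\Theta_{ia}$ is $N^{-1}[p_a(1-\varphi_a)](t_i)+o_P(1/N)$, uniformly in $i$.

The matrices $B$ and $Y$ are fixed under this conditioning, and $B_{ii}Y_{ii}^2=(1-t_i)w_i$. The conditional variance of $\|BY\Theta_a\|^2$ is $O_P(1/N)$. Dropping the nonnegative contribution of the conditional mean of $\Theta_a$, and using (8), gives
$$\|BY\Theta_a\|^2\ge\frac1N\sum_iw_i\,\psi_a(t_i)\varphi_a(t_i)-o_P(1).\tag{11}$$
Add (10) and (11). The second identity in (8) and Lemma 4 give the claimed inequality under the Gaussian prior.

**iii) A prior on $\mathcal P$.** Put $\Theta'=\Theta(\Theta^T\Theta)^{-1/2}\operatorname{diag}(\sqrt{\lambda_a})$. The problem with $\Sigma=I$, $\bar\mu=0$ and $M=\Theta'$ belongs to $\mathcal P$. Also $\|\Theta'-\Theta\|_F=O_P(N^{-1/2})$.

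Given $\Theta$, the likelihood ratio between the data laws at $\Theta'$ and at $\Theta$ has second moment $\exp(N\|\Theta'-\Theta\|_F^2)=O_P(1)$. By the Cauchy–Schwarz inequality, events of vanishing probability under the Gaussian prior still have vanishing probability when the data are generated from $\Theta'$. Replacing $\Theta$ by $\Theta'$ in $\|\Pi_{TV}\Theta\|_F^2$ changes it by $o_P(1)$. The inequality therefore holds under the law of $\Theta'$. ∎

### G. Proof of Lemma 7

**i) Identifying the limits.** The matrix $\boldsymbol\sigma$ is within $O(N^{-1/2})$ of a diagonal matrix that is constant on each block. Such a matrix preserves $V_0$, so
$$B\preceq\Pi_{\boldsymbol\sigma^{1/2}V_0}=\Pi_{V_0}+O(N^{-1/2}).\tag{12}$$
The two projections in the inequality differ in rank by at most $cK$. The block traces of $\Pi_{V_0}$ are the $k_J$. Hence $B_{ii}$ converges weakly to the function $b$ in (2), along every sequence of realizations. The initial value problem (5) has a unique solution with $\sigma$ bounded away from zero. Its solution is (2), which proves the first claim.

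**ii) Bounding one column.** The method is unchanged when $z$ is multiplied on the right by an orthogonal matrix. We may thus assume $\|\Theta_a\|^2=\lambda_a$. Fix $a$, and write $\theta=\Theta_a$ and $\lambda=\lambda_a$. Let $f$ be the maximizer in Lemma 5(a), and define $q,\psi,p,\varphi$ as in the preceding proof. Put
$$y_i=\theta_i-\varphi(t_i)\tau_{ii}z_{ia}.$$

For $v\in V$,
$$\langle\boldsymbol\sigma^{1/2}v,\,Y(\theta-y)\rangle=\sum_i(1-t_i)(1-h_i)\varphi(t_i)\,z_{ia}v_i.$$
The multipliers of $z_{ia}v_i$ are bounded and have bounded total variation. Summation by parts and blindness give $\|BY(\theta-y)\|=o_P(1)$.

Now apply (12), and replace $Y$ by its deterministic limit from step i). For $x$ independent of $V_0$, the conditional mean of $\|\Pi_{V_0}x\|^2$ is $\sum_Jk_J\|x_J\|^2/|J|$, and its conditional variance is $O(\|x\|^4/K)$. Since $y$ is independent of $V_0$,
$$\|BY\theta\|^2\le\sum_i(1-t_i)w(t_i)y_i^2+o_P(1).$$

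Write $T_{ii}z_{ia}=\theta_i+\xi_i$. Given the earlier rows, $\xi_i\sim\mathcal N(0,(1+\sum_{l<i}z_{la}^2)/N)$. Its standardized values are therefore i.i.d. standard Gaussians. By Lemma 2, the variance equals $(1+\sum_{l<i}\theta_l^2+o_P(1))/(N(1-t_i))$, uniformly in $i$.

Use $\max_i|\tau_{ii}/T_{ii}-1|=o_P(1)$ and Chebyshev's inequality, and then interchange the sums over $i$ and $l$. We obtain
$$\sum_ih_i\theta_i^2+\|BY\theta\|^2\le\int w\varphi^2+\sum_i\theta_i^2\,\Xi(t_i)+o_P(1),\tag{13}$$
where
$$\Xi(t)=h(t)+(1-t)w(t)(1-\varphi(t))^2+\int_t^\gamma w\varphi^2.$$

**iii) Maximizing over $\theta$.** On the initial interval where $f>0$, we have $w(1-f)^2=\eta$. The middle term of $\Xi$ then equals $\eta q^2/(1-t)$. Using $q'=-1/(1-f)$, we find
$$\Xi'=w(1-\varphi^2)-2w(1-\varphi)+w(1-\varphi)^2=0.$$
On the remaining interval, $q=1-t$ and $\varphi=p=0$. There $d\Xi=(1-t)\,dw\le0$.

Consequently, the continuous function $\Xi$ is maximal on the support of $p$, and $\sum_i\theta_i^2\Xi(t_i)\le\int p\,\Xi$. By Fubini's theorem and (8),
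$$\int w\varphi^2+\int p\,\Xi=\int w\big[1+\lambda-\psi+(1-t)p(1-\varphi)^2+\psi\varphi^2\big]=(1+\lambda)\int wf.$$
Summing (13) over $a$ and applying Lemma 4 completes the proof. ∎

### H. Proof of Corollary 1

Equation (3) says that $f=\nu(u)\omega_u$ satisfies $\int f/(1-f)=\lambda$. Its left side increases from $\gamma$ to infinity on the stated interval, so the root is unique. Every $w\in\mathcal A$ satisfies
$$\int\omega_uw=\kappa-2\int_0^u(u-t)w\,dt\ge\kappa-\frac{u^2}{1+\beta}.$$
This gives the lower bound in (4), and Lemma 5(b) gives equality for some $u$.

The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing. The lower bound on the error thus follows from Theorem 1 and Jensen's inequality. The upper bound follows from the bounds in probability for $\widehat W_w$, or for FLDA when $\beta=0$.

Finally, $u=0$ attains the maximum in (4) exactly when $f=\nu(0)\omega$ belongs to a saddle point. By Lemma 5(a), this happens exactly when some multiple of $(1-\nu(0)\omega)^{-2}$ belongs to $\mathcal A$. That condition is
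$$(1+\beta)(\gamma-\beta)\le\big(1-\nu(0)(1+\gamma)\big)^2\int\frac{\omega}{(1-\nu(0)\omega)^2}.$$
The right side lies in $(0,\gamma)$ and does not depend on $\beta$. The left side decreases strictly from $\gamma$ to $0$ as $\beta$ runs over $[0,\gamma]$. Equality defines $\beta_*$. ∎

## VI. Conclusion

This paper determines the exact asymptotic tradeoff between training sample size, output dimension and discrimination power under an arbitrary unknown covariance. Two conclusions follow: 1) recovering a fixed part of the loss of FLDA in the worst case requires a number of dimensions proportional to $D$; and 2) properly chosen dimensions do better than linear interpolation, reducing the lost fraction for well separated classes to $(D-m)/(N+m)$.

As in [1], the criterion measures the separation present in the reduced space, so a later classifier may need further data to exploit it. The cases $D\ge N$ and of a growing number of classes are not treated here.
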